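# The Capacity Cost of Utility Maximization for Multirate Multicast File Transfers

Claude

*Autonomous unpublished manuscript*

Abstract— **Rate control algorithms for multirate multicast are commonly designed to maximize the total utility of a fixed set of receivers. We determine how much traffic this objective can sustain when file transfers arrive at random, each receiver leaves on completing its file, and routers do not cache. Arrivals are Poisson, and file sizes have a finite moment of order greater than one. For weighted $\alpha$-fair utilities with $\alpha\ge1$, unirate multicast is stable at every load below one. We show that multirate multicast is not. Suppose groups have at most $R$ receivers, and the total weight of a group is at most $W$ times its smallest weight. Then the load up to which stability is guaranteed on all networks is $1/(1+\Theta(\min\{R-1,(\ln W)/\alpha\}))$, with absolute constants. For unweighted proportional fairness this is $\Theta(1/\log R)$. For unrestricted weights it is exactly $1/R$, which separate unicast transfers already guarantee. We also show that no capacity is lost under max-min fairness, or under utilities whose slopes are mutually comparable and rapidly varying at zero.**

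Keywords— **Flow control, Multirate multicast, Utility maximization, Flow-level stability.**

## I. Introduction

A multirate multicast session lets each receiver run at its own rate, and loads a link with the largest rate downstream of it. Kar, Sarkar and Tassiulas [9], following Kelly [10], proposed choosing these rates to maximize the sum of the receiver utilities. They showed that a simple decentralized algorithm finds the optimum. Two arguments support this design. Multirate transmission should use the network more efficiently than unirate transmission, since it has more feasible rate vectors. Moreover, the utilities can express both a fairness objective and the differences between receivers. Which utilities ought to be used is expressly left aside in [9].

Both arguments concern a fixed population. When sessions come and go, the first test of efficiency is whether the network keeps up with the offered traffic. For unicast, the standard $\alpha$-fair utilities pass this test: whatever the weights, the number of transfers in progress is stable when each link is offered less than its capacity [2], [7]. This is a principal justification of utility maximization, because it says that the choice of a fairness objective costs no capacity.

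In this paper, we show that this justification fails for multirate multicast file transfers, and we determine the size of the failure. The cause is easy to describe. When a fast receiver finishes, the links it shared with slower receivers must go on serving them. The work that a session brings to a link is therefore determined by the rate control itself. It is less clear how large the extra work can be, and whether congestion can sustain it. A receiver is slow only if one of its links is saturated, and no link is nominally overloaded.

We obtain the following results, for Poisson arrivals and networks that do not cache data. The first two concern weighted $\alpha$-fair utilities with $\alpha\ge1$.

1. The worst-case factor by which capacity is reduced lies between $1+\Lambda/30$ and $1+\Lambda$, where $\Lambda=\min\{R-1,(\ln W)/\alpha\}$. Here $R$ bounds the group size, and $W$ bounds the ratio of the total weight of a group to its smallest weight. Thus proportional fairness can lose a factor of order $\log R$ even when all utilities are identical. No such $\alpha$ preserves the full capacity, even for groups of two.
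2. If the weights are unrestricted, the factor is exactly $R$. In the worst case, differentiating among receivers forfeits the entire gain of multicasting.
3. Max-min fairness preserves the full capacity. So does utility maximization if the marginal utilities are comparable and rapidly varying near rate zero. Away from zero they may be chosen freely.

The statements concern the optimal allocation itself, and so do not depend on the algorithm that computes it. They do not concern streams of fixed duration, whose departures are unaffected by their rates.

Section II gives the model. Section III introduces link prices, presents a small example and outlines our approach. Section IV states the results for $\alpha$-fair utilities, and Section V identifies utilities that lose no capacity. We discuss related work in Section VI and conclude in Section VII. The theorems are proved in the appendices.

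## II. Problem Statement

The network has a finite set $L$ of directed links, with capacities $0<c_l<\infty$. There is a finite set $M$ of *session types*. Type $m$ has a source, a fixed tree $L_m\subseteq L$, and a set $R_m$ of receivers located at nodes of the tree other than the source. Every link of $L_m$ leads to some receiver. A type with one receiver is a unicast type.

Sessions of type $m$ arrive as a Poisson process of rate $\nu_m>0$. Session $i$ has a file of size $F_i$, which each of its receivers must obtain. The sizes of type $m$ are identically distributed, with mean $\bar F_m$ and a finite moment of some order greater than one. All arrival processes and sizes are independent.

A receiver is *active* until the integral of its rate reaches $F_i$, and a session is present as long as it has an active receiver. Thus all received data are useful, as with an ideal fountain code [5].

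Receiver $r$ has a utility $U_r$ that is increasing, strictly concave and differentiable on $(0,\infty)$, with $U_r(0+)=-\infty$. Let $S_i$ be the set of active receivers of session $i$, and let $x_{ir}$ be their rates. Let $y_{il}$ be the largest $x_{ir}$ over the receivers $r\in S_i$ that use link $l$, or zero if there are none. At each instant the rates solve

$$\mathbf P:\qquad \text{maximize }\sum_i\sum_{r\in S_i}U_r(x_{ir})\qquad\text{subject to }\sum_i y_{il}\le c_l\quad\forall l\in L .$$

This is the problem of [9], without minimum or maximum rates. As usual in flow-level models [12], we assume that rate control is fast compared with arrivals and departures.

The *load* of the system is

$$\rho=\max_{l\in L}\ \frac1{c_l}\sum_{m:\,l\in L_m}\nu_m\bar F_m .$$

Each link of a tree must carry at least the size of the file, so no allocation can sustain $\rho>1$.

Let $n(t)$ be the number of sessions present at time $t$, with $n(0)=0$. The system regenerates whenever it empties. We call it *stable* if its busy periods have finite mean. We call it *unstable* if $\liminf_{t\to\infty}n(t)/t>0$ with positive probability.

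## III. Preliminaries

### A. Link prices

Problem $\mathbf P$ is convex and strictly feasible. It therefore has Lagrange multipliers, or *prices*, $p_l\ge0$, which vanish on unsaturated links. We fix one choice of prices for each population of active receivers. The rates of each session maximize its surplus

$$\sum_{r\in S}U_r(x_r)-\sum_l p_ly_l ,\tag{1}$$

where we have dropped the session index. Let $P_m=\sum_{l\in L_m}p_l$ be the price of the tree of type $m$.

**Lemma 1:** *Suppose that $x$ maximizes (1) for a session of type $m$.*

*(a) $U_r'(x_r)$ is at most the total price of the links used by $r$, and $\sum_{r\in S}U_r'(x_r)\le P_m$.*

*(b) $\sum_{r\in S}x_rU_r'(x_r)=\sum_lp_ly_l$.*

*(c) If some $r\in S$ uses $l$, then $p_l\le\sum_{r\in S\text{ using }l}U_r'(y_l)$.*

*Proof:* The subgradients of a maximum are the convex combinations of the coordinate vectors that attain it. Hence the price of each link in use can be split among its receivers with $x_r=y_l$, so that the shares of receiver $r$ add up to $U_r'(x_r)$. All three claims follow by summing shares. □

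This splitting is the equilibrium form of the penalty splitting in [9].

### B. An example

Consider a directed ring of four links of unit capacity. Each node sends unit files to the nodes one and three hops ahead, and every utility is $\ln x$. For this example only, let the four types arrive simultaneously, each at rate $\nu$. The load is $3\nu$.

The state is always invariant under rotation, so we may take all prices equal to a common value $p(t)$. While both receivers of a session are active, their rates are $1/p(t)$ and $1/(2p(t))$. The far receiver is therefore half done when the near one leaves, and the first link carries $3/2$ units in all. A session consumes $7/2$ units of capacity instead of $3$. Consequently the backlog grows linearly whenever $\rho>6/7$.

### C. Solution approach

To prove stability, we give each type a clock that runs slowly when its tree is expensive. On this clock, the weight of the active receivers of a session decays in a way that can be bounded without knowing how the price is distributed over the tree. Present prices are then bounded by a convolution of past prices. The mass of the convolution kernel bounds the capacity loss.

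To prove instability, we first design a single tree that is wasteful at fixed prices. We then build a network that generates those prices by itself. The example achieves this through exact symmetry, which independent arrivals destroy. The main work is to show that, in a suitable network, approximate symmetry persists forever.

## IV. Stability Analysis

### A. Assumptions

Throughout this section, the utilities are those of [13].

**Assumption 1:** *(Weighted $\alpha$-fairness)* There are $\alpha\in[1,\infty)$ and weights $w_r>0$ such that $U_r'(x)=w_rx^{-\alpha}$.

The case $\alpha=1$ is proportional fairness. Write $w(S)=\sum_{r\in S}w_r$, and define

$$W_m=\frac{w(R_m)}{\min_{r\in R_m}w_r},\qquad \Gamma_m=\min\Big\{|R_m|,\ 1+\frac{\ln W_m}{\alpha}\Big\}.$$

With equal weights, $W_m=|R_m|$.

### B. A sufficient condition for stability

**Theorem 1:** *Under Assumption 1, the system is stable if*

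$$\sum_{m:\,l\in L_m}\Gamma_m\,\nu_m\bar F_m<c_l\qquad\forall l\in L .$$

The theorem is proved in Appendix I. It can be read as a provisioning rule: count the traffic of type $m$ as $\Gamma_m$ times its nominal value.

The proof does not require the links of a receiver to form a path. A unirate session can therefore be treated as a single receiver that uses the whole tree, with $\Gamma_m=1$. Hence unirate $\alpha$-fair multicast is stable whenever $\rho<1$.

### C. From wasteful trees to unstable networks

A *priced tree* is a rooted tree whose edges $e\in E$ have positive rational prices $\pi_e^*$ that sum to one. It has *terminals* $1,\dots,J$ at non-root nodes, with weights $w_1,\dots,w_J$. Every edge leads to a terminal.

We say that a session on this tree is in *phase* $i$ if its active set is $\{i,\dots,J\}$. For a positive price vector $\pi$, let $(X^i_j(\pi))_{j\ge i}$ be the unique maximizer of (1) in phase $i$, and let $Y^i_e(\pi)$ be the resulting rate on edge $e$.

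The priced tree is *ordered* if the solution of the triangular system

$$\sum_{i\le j}\tau_iX^i_j(\pi^*)=1,\qquad j=1,\dots,J,\tag{2}$$

is positive. This means that, for a unit file and fixed prices $\pi^*$, the terminals finish in the order $1,\dots,J$, and phase $i$ lasts for time $\tau_i$. The *cost* of an ordered priced tree is

$$\gamma=\sum_{e\in E}\pi_e^*\sum_{i=1}^J\tau_iY_e^i(\pi^*).$$

It is the price-weighted average of the volumes carried by the edges.

**Theorem 2:** *Under Assumption 1, consider an ordered priced tree of cost $\gamma$. For every $\rho>1/\gamma$ there is an unstable system of load $\rho$, with independent Poisson arrivals and a deterministic file size for each type. Each of its types either has $J$ receivers with weights $w_1,\dots,w_J$, or is unicast with weight one.*

The theorem is proved in Appendix II.

### D. The guaranteed load

For an integer $R\ge2$ and $R\le W\le\infty$, consider all systems, on all networks, with $|R_m|\le R$ and $W_m\le W$ for every $m$. Let $\rho^*(\alpha,R,W)$ be the largest number such that every such system of smaller load is stable. The following is our main result.

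**Theorem 3:** *Under Assumption 1, let $\Lambda=\min\{R-1,(\ln W)/\alpha\}$. Then*

$$\frac1{1+\Lambda}\ \le\ \rho^*(\alpha,R,W)\ \le\ \frac1{1+\Lambda/30}.\tag{3}$$

*The same bounds hold, with $\Lambda=(\ln R)/\alpha$, if all receivers in the network are required to have weight one. Moreover,*

$$\rho^*(\alpha,R,\infty)=1/R .$$

The theorem is proved in Appendix III. We note three consequences.

First, there are networks on which unweighted proportional fairness is unstable at load $O(1/\log R)$. Forcing every session to use a single rate would stabilize these same networks at every load below one.

Second, replacing each session by separate unicast transfers multiplies the load by at most $R$. With unrestricted weights, multirate multicast therefore has the same worst-case guarantee as no multicast at all.

Third, with equal weights, retaining a fraction $1-\epsilon$ of the capacity on all networks requires $\alpha$ of order $(\ln R)/\epsilon$ for small $\epsilon$, and this order suffices. Dividing the weights by the initial group size does not help, since scaling all weights of a priced tree leaves its cost unchanged.

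## V. Utilities that Preserve Capacity

Theorem 3 suggests that marginal utilities should be steeper than any power. It is enough for this to hold near zero. In this section we replace Assumption 1 by the following.

**Assumption 2:** *(Rapid variation)* There is a positive function $\psi$ such that, as $x\downarrow0$, each ratio $U_r'(x)/\psi(x)$ stays between two positive constants, and $\psi(x)/\psi(\lambda x)\to\infty$ for every $\lambda>1$.

**Theorem 4:** *Under Assumption 2, the system is stable whenever $\rho<1$. The same holds if the solution of $\mathbf P$ is replaced by the multirate max-min fair allocation.*

The theorem is proved in Appendix I. As an example, take any receiver utilities of the kind allowed in Section II, and a threshold $x_0>0$. Below $x_0$, replace $U_r'(x)$ by $U_r'(x_0)e^{1/x-1/x_0}$. The modified utilities satisfy Assumption 2. They give the original allocation in every state in which all the original rates exceed $x_0$.

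This change is made at the receivers, and needs no knowledge of the group sizes or the topology. Note that the theorem guarantees stability only. The backlog may be large if $x_0$ is small.

## VI. Related Work

Algorithms for problem $\mathbf P$ with a fixed population were given by Kar, Sarkar and Tassiulas [9], and by Deb and Srikant [6]. Later work combines multirate utility maximization with the stability of packet queues [4], [16]. There the sessions are persistent, so the effect studied here does not arise.

Rubenstein, Kurose and Towsley [17] showed that uncoordinated joins and leaves make layered multicast use redundant bandwidth. Our loss occurs with perfect coordination. The observation that serving the receivers of a file at different speeds costs bandwidth is also not new; see the work on bulk transfer in [1] and [14]. To our knowledge, its effect on the stability region of utility maximization has not been determined before.

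The flow-level model is due to Massoulié and Roberts [12]. For unicast with exponential file sizes, stability at every load below one was proved by de Veciana, Lee and Konstantopoulos [7], and by Bonald and Massoulié [2]. Massoulié [11] treated proportional fairness with Markovian routing and phase-type sizes. For general sizes, Gromoll and Williams [8] derived a fluid model, Paganini, Tang, Ferragut and Andrew [15] proved fluid stability under $\alpha$-fairness, and Bramson [3] proved stability under max-min fairness.

The unicast cases of Theorems 1 and 4 overlap with these results, and we claim no novelty for them. Our clock adapts the cumulative service process used in that literature. In all of those models, the work that a transfer brings to a link does not depend on the allocation. This is the property that fails for multirate multicast.

Priority and size-based scheduling are known to reduce the stability region of unicast networks [2], [18], by leaving capacity idle. In our unstable networks, every bottleneck link is saturated at all times, and the capacity is spent on repeated service.

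## VII. Concluding Remarks and Future Work

For multirate multicast file transfers, the choice of utilities affects the capacity of the network as well as its fairness. We determined the worst-case loss for weighted $\alpha$-fairness with $\alpha\ge1$, up to an absolute constant in general and exactly for unrestricted weights. We also showed that a change in the utilities near zero removes the loss.

We have not optimized the constant 30, and we have not treated $\alpha<1$. The networks in Theorem 2 are large, and different trees traverse their links in different orders. It remains open how much can be lost when routes are short, or when the network is acyclic.

## Appendix I: Proofs of Theorems 1 and 4

Both proofs rest on one lemma. Suppose that each type $m$ is given a positive process $q_m(t)$, constant between successive arrivals and receiver departures. Its *clock* is $\sigma_m(t)=\int_0^tdu/q_m(u)$. A session $i$ of type $m$ that arrived at time $t_i$ has *age* $s_i(t)=\sigma_m(t)-\sigma_m(t_i)$.

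Let $g_m\ge0$ be a bounded, nonincreasing function on $[0,\infty)$, with integral $G_m<\infty$. Define

$$Z_m(t)=\sum_{i\text{ of type }m,\text{ present at }t}g_m\big(s_i(t)/F_i\big).$$

For a fixed exponent $a\ge1$ and a horizon $T>0$, write

$$\|Z\|=\Big(\frac1T\,\mathbb E\int_0^T|Z(t)|^a\,dt\Big)^{1/a}.$$

**Lemma 2:** *(a) For every $\epsilon>0$ there is a constant $C$, independent of $T$, such that*

$$\|Z_m\|\le(1+\epsilon)\,\nu_m\bar F_mG_m\|q_m\|+C .$$

*(b) Suppose that every term in the sums $Z_m$ is at least some constant $g_0>0$, and that $\sup_T\|q_m\|<\infty$ for all $m$. Then the system is stable.*

*Proof:* (a) We drop the index $m$. For an integrable $K\ge0$, let $N(t)=\int_0^tK(\sigma(t)-\sigma(u))\,du$. We first show that

$$\|N\|\le\Big(\int_0^\infty K\Big)\|q\|.\tag{4}$$

Put $Q(v)=q(\sigma^{-1}(v))$ for $0\le v\le\sigma(T)$, and $Q=0$ elsewhere. Under the substitution $v=\sigma(t)$, we have $dt=Q\,dv$ and $N=K*Q$. Hölder's inequality and Young's convolution inequality in $L^{a+1}$ give

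$$\int_0^TN^a\,dt=\int(K*Q)^aQ\,dv\le\Big(\int K\Big)^a\int Q^{a+1}dv=\Big(\int K\Big)^a\int_0^Tq^a\,dt .$$

This holds on every sample path, and (4) follows.

Next we classify sessions by size. For $\zeta>0$ and $k\ge0$, let $H_k=\zeta(1+\zeta)^k$. The class of session $i$ is the least $k$ with $F_i\le H_k$. Let $\nu_k$ be the arrival rate of class $k$, and put

$$\nu_k'=(1+\zeta)\nu_k+\frac{\zeta}{(k+1)^2H_k}.$$

Since $\sum_k\nu_kH_k\le\nu((1+\zeta)\bar F+\zeta)$, we can choose $\zeta$ so that $\sum_k\nu_k'H_k\le(1+\epsilon)\nu\bar F$.

Let $A_k[u,t]$ count the class-$k$ arrivals in $[u,t]$, and let

$$b_k(t)=\sup_{0\le u\le t}\big(A_k[u,t]-\nu_k'(t-u)\big).$$

This is the workload of an initially empty M/D/1 queue with unit jobs and load $\varrho_k=\nu_k/\nu_k'\le1/(1+\zeta)$. It is stochastically dominated by the stationary workload. By the Pollaczek–Khinchine formula, the latter is a sum of variables in $[0,1]$ whose number is at least $j$ with probability $\varrho_k^j$. Hence

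$$\mathbb E\,b_k(t)^a\le\sum_{j\ge1}j^a\varrho_k^j\le C\varrho_k .$$

The sizes have a finite moment of some order $\beta>1$, so $\nu_k=O(H_k^{-\beta})$ and $\varrho_k=O((k+1)^2H_k^{1-\beta})$. It follows that $\sum_k\sup_T\|b_k\|<\infty$.

Let $Z^k$ be the contribution of class $k$ to $Z$. A class-$k$ session that arrived at time $u$ contributes at most $h(u)=g((\sigma(t)-\sigma(u))/H_k)$. The function $h$ is nondecreasing on $[0,t]$, so its nonempty superlevel sets are intervals ending at $t$. Applying the definition of $b_k$ to each of them and integrating over the level, we get

$$Z^k(t)\le\nu_k'\int_0^th(u)\,du+g(0)\,b_k(t).$$

By (4),

$$\|Z^k\|\le\nu_k'H_kG\|q\|+g(0)\|b_k\|.\tag{5}$$

Summing over $k$ proves (a).

(b) The number of class-$k$ sessions of a given type is at most $Z^k/g_0$, and (5) gives $\sum_k\sup_T\|Z^k\|<\infty$. By Markov's inequality, there are constants $n_1$ and $H$ with the following property. For every $T$, the event that at most $n_1$ sessions are present, all of size at most $H$, has probability at least $1/2$ on average over $[0,T]$.

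A nonempty system has a saturated link, so the sum of its receiver rates is at least $\min_lc_l$. From any of the states just described, it therefore empties within a fixed time if nothing arrives. The latter event has a fixed positive probability. Thus the expected fraction of $[0,T]$ during which the system is empty stays bounded away from zero as $T\to\infty$. If busy periods had infinite mean, this fraction would tend to zero by the strong law of large numbers. □

For the next lemma, adopt Assumption 1 and set

$$q_m=(1+P_m)^{1/\alpha},\qquad g_m(s)=\max\{w(S)^{1/\alpha}:S\subseteq R_m,\ s\,w(S)^{1/\alpha}\le1\}.$$

**Lemma 3:** *Every session $i$ of type $m$ that is present at time $t$ satisfies $w(S_i(t))^{1/\alpha}\le g_m(s_i(t)/F_i)$. Moreover, $G_m\le\Gamma_m$.*

*Proof:* Let $s=s_i(t)$, which we may assume positive. Let $r\in S_i(t)$ and $z_r=x_{ir}q_m$. Integrating over the life of the session so far, we have $\int z_r\,d\sigma_m\le F_i$. Jensen's inequality gives

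$$\int z_r^{-\alpha}\,d\sigma_m\ge s\,(s/F_i)^\alpha .$$

By Lemma 1(a), $\sum_{r\in S_i(t)}w_rz_r^{-\alpha}\le1$ throughout this period. Integrating, we obtain $w(S_i(t))(s/F_i)^\alpha\le1$, which is the first claim.

We have $g_m(s)\le\min\{w(R_m)^{1/\alpha},1/s\}$, and $g_m(s)=0$ for $s>(\min_rw_r)^{-1/\alpha}$. Hence $G_m\le1+(\ln W_m)/\alpha$. Since $\alpha\ge1$, we also have

$$g_m(s)\le\sum_{r\in R_m}w_r^{1/\alpha}\,\mathbf 1\{s\le w_r^{-1/\alpha}\},$$

and so $G_m\le|R_m|$. □

*Proof of Theorem 1:* For a session $i$ of type $m$, Lemma 1(a),(b) and Hölder's inequality give

$$\sum_lp_ly_{il}=\sum_{r\in S_i}w_rx_{ir}^{1-\alpha}\le w(S_i)^{1/\alpha}P_m^{1-1/\alpha}.\tag{6}$$

The left side sums over all sessions to $\sum_lp_lc_l$. One consequence is that $(\sum_lp_l)^{1/\alpha}\le Cn(t)$, so $\|q_m\|$ is finite for each $T$. Another, by Lemma 3, is that $\sum_lp_lc_l\le\sum_mq_m^{\alpha-1}Z_m$.

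Let $\theta_m=\Gamma_m\nu_m\bar F_m$. Choose $\kappa\in(0,1)$ such that $\sum_{m:l\in L_m}\theta_m\le\kappa c_l$ for all $l$. Then

$$\sum_m\theta_m(q_m^\alpha-1)=\sum_m\theta_mP_m\le\kappa\sum_lp_lc_l\le\kappa\sum_mq_m^{\alpha-1}Z_m .$$

Take $a=\alpha$, and choose $\epsilon$ with $\kappa(1+\epsilon)<1$. Averaging, and using Hölder's inequality and Lemma 2(a), we obtain

$$\big(1-\kappa(1+\epsilon)\big)\sum_m\theta_m\|q_m\|^\alpha\le\sum_m\theta_m+C\sum_m\|q_m\|^{\alpha-1}.$$

Thus the norms $\|q_m\|$ are bounded uniformly in $T$. By Lemma 3, each term of $Z_m$ is at least $\min_rw_r^{1/\alpha}$. Lemma 2(b) completes the proof. □

*Proof of Theorem 4:* Choose $\lambda>1$, $\epsilon>0$ and $a\ge1$ such that $\lambda(1+\epsilon)|L|^{1/a}\rho<1$. Let $N_l$ be the number of sessions present whose tree contains $l$. We claim that, for some constant $x_0>0$, every active receiver has rate at least $1/q$, where

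$$q=\frac1{x_0}+\lambda\max_l\frac{N_l}{c_l}.$$

For max-min fairness this holds because giving every receiver the rate $\min_lc_l/N_l$ is feasible.

Under Assumption 2, consider a receiver $r$ with rate $x<x_0$. By Lemma 1(a), some link $l$ has $p_l\ge U_r'(x)/|L|$, and this link is saturated. Suppose that some session has $y_{il}\ge\lambda x$. Then Lemma 1(c) gives

$$U_r'(x)\le|L|\sum_{r'\in S_i}U_{r'}'(\lambda x).$$

By Assumption 2, this is impossible if $x_0$ is small enough. Hence $c_l\le N_l\lambda x$, which proves the claim.

Now use $q_m=q$ and $g_m=\mathbf 1_{[0,1]}$ for every type. By the claim, a session that is present has age at most $F_i$. So $Z_m$ is the number of sessions of type $m$ present. Lemma 2(a) gives

$$\|q\|\le\frac1{x_0}+\lambda|L|^{1/a}\max_l\frac{\|N_l\|}{c_l}\le C+\lambda(1+\epsilon)|L|^{1/a}\rho\,\|q\| .$$

Since $q\le C(1+n(t))$, the norm $\|q\|$ is finite. It is therefore bounded uniformly in $T$, and Lemma 2(b) applies. □

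## Appendix II: Proof of Theorem 2

We begin with three properties of the rates on the priced tree.

First, $X^i(b\pi)=b^{-1/\alpha}X^i(\pi)$ for $b>0$, and likewise for $Y^i$.

Second, $X^i$ is continuous on positive price vectors. Indeed, Lemma 1(a),(c) confine it locally to a compact set of positive vectors, and the maximizer is unique.

Third, adding the two inequalities that express optimality at $\pi$ and at $\pi'$ gives

$$\sum_e(\pi_e-\pi_e')\big(Y^i_e(\pi)-Y^i_e(\pi')\big)\le0 .\tag{7}$$

Let $\Pi_\eta=\{\pi:\pi_e^*/(1+\eta)\le\pi_e\le(1+\eta)\pi^*_e\ \ \forall e\}$. An *$\eta$-run* is the evolution of one session with a unit file, started at a time $f_0\ge0$, under a piecewise constant price path $\pi:[0,\infty)\to\Pi_\eta$. Let $f_j$ be the time at which terminal $j$ finishes.

**Lemma 4:** *For every $\gamma'<\gamma$ there are $\eta\in(0,1]$ and $C_0$ with the following properties.*

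*(a) In every $\eta$-run, $f_0<f_1<\dots<f_J\le f_0+C_0$. The average of the edge volumes, weighted by $\pi^*$, is at least $\gamma'$.*

*(b) Suppose the price paths $\pi,\pi'$ of two $\eta$-runs satisfy $|X^i_j(\pi(v))-X^i_j(\pi'(v))|\le\omega$ for all $v$ and all $i\le j$. If $f_0'-f_0>C_0\omega$, then $f_j'>f_j$ for all $j$.*

*Proof:* Let $\epsilon(\eta)$ be the largest value of $|X^i_j(\pi)-X^i_j(\pi^*)|$ over $\pi\in\Pi_\eta$ and $i\le j$. It tends to zero with $\eta$.

At the constant prices $\pi^*$, all rates are positive, and the terminals after $j$ have received strictly less than one unit when $j$ finishes. By induction on $j$, for small $\eta$ the finishing order is unchanged, and $f_j-f_{j-1}\to\tau_j$ as $\eta\to0$, uniformly over all runs. The edge volumes then converge uniformly as well. This proves (a).

For (b), let $\Delta_j=f_j'-f_j$. The first run satisfies

$$\sum_{i\le j}\int_{f_{i-1}}^{f_i}X^i_j(\pi(v))\,dv=1,\qquad j=1,\dots,J,$$

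and the second satisfies the same equations with primes. By (a), replacing $\pi'$ by $\pi$ in the latter causes an error $O(\omega)$. Subtracting the two sets of equations leaves only integrals between $f_i$ and $f_i'$. Replacing $\pi(v)$ by $\pi^*$ in these integrals, we obtain

$$\sum_{i\le j}X^i_j(\pi^*)(\Delta_i-\Delta_{i-1})=O\big(\omega+\epsilon(\eta)\max_{0\le i\le J}|\Delta_i|\big).$$

This is a fixed triangular system with positive diagonal. Hence $\max_i|\Delta_i-\Delta_0|$ satisfies a bound of the same form. For small $\eta$, it follows that $\max_i|\Delta_i-\Delta_0|\le O(\omega)+|\Delta_0|/2$, which gives (b). □

*Proof of Theorem 2:* Choose $\nu$ and $\gamma'$ with $1/\gamma<1/\gamma'<\nu<\rho$, and let $\delta=\rho-\nu$. Take $\eta$ from Lemma 4. Below, $c$ and $C$ denote positive constants that depend only on these quantities, on $\alpha$, and on the priced tree. Let $\mu\in(0,1)$ be sufficiently small in terms of the same data.

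Choose an integer $\ell$ such that every $\ell\pi_e^*$ is an integer. By uniform continuity, we can take $\ell$ so large that

$$|X^i_j(\pi)-X^i_j(\pi')|\le\mu^3\quad\text{whenever }\pi,\pi'\in\Pi_\eta\text{ and }\max_e|\pi_e-\pi_e'|\le1/\ell .\tag{8}$$

**The network.** There are $\ell$ node-disjoint *core links* of capacity one, and a source node. The tail of each core link is fed by *connectors* of capacity two, one from the source node and one from the head of every other core link. A connector will carry no more than the core link it feeds, so its price is always zero.

Let $\Phi$ be the set of maps $\phi$ from the core links to $E$ with $|\phi^{-1}(e)|=\ell\pi_e^*$ for all $e$. Each $\phi\in\Phi$ defines a multicast type. Its tree is obtained from the priced tree by replacing each edge $e$ with the core links $\phi^{-1}(e)$, placed in series and joined by connectors. It has unit files and arrival rate $\nu/|\Phi|$.

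Each core link also has a unicast type that uses only that link. It has weight one, arrival rate $\mu\ell^{-1/\alpha}$ and file size $\delta\ell^{1/\alpha}/\mu$. The load of the system is thus $\nu+\delta=\rho$.

Let $N$ be the number of multicast sessions present. Let $n_l$ be the number of unicast sessions on core link $l$, and let $h_l\le1$ be their total rate. Put

$$\tilde n_l=\ell^{1/\alpha}n_l,\qquad P=\sum_lp_l,\qquad q=P^{1/\alpha}.$$

If $n_l>0$, then $l$ is saturated and

$$p_l=(n_l/h_l)^\alpha .\tag{9}$$

In every nonempty state,

$$cN\le q\le CN+\max_l\tilde n_l .\tag{10}$$

For the first inequality, note that by Lemma 1(a) each multicast session has rate at least $c/q$ on at least $\ell\min_e\pi_e^*$ core links, while the total core capacity is $\ell$. For the second, sum (6) over all sessions to get

$$P\le CNP^{1-1/\alpha}+\sum_ln_lp_l^{1-1/\alpha},$$

and use $\sum_lp_l^{1-1/\alpha}\le\ell^{1/\alpha}P^{1-1/\alpha}$, where the sums run over the core links.

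**A favorable event.** For any $n_0$, the empty system reaches the following state with positive probability. There are no multicast sessions, and each core link has exactly $n_0$ unicast sessions, each with at least half of its file left. Restart time at such a state, and put

$$T_0=\ell^{1/\alpha}n_0/\mu,\qquad \bar t=t+T_0 .$$

Let $A_m(t)$ count the subsequent arrivals of type $m$. By the strong law of large numbers, if $n_0$ is large then with positive probability

$$|A_m(t)-\nu_mt|\le\mu^3\nu_m\bar t\qquad\text{for all }t\ge0\text{ and all }m.\tag{11}$$

We fix a sample path satisfying (11). The rest of the argument is deterministic.

Call a state *balanced* if all $n_l$ are positive and the core prices satisfy $\max_lp_l\le(1+\eta)\min_lp_l$. The initial state is balanced. The population is right-continuous and has finitely many jumps in bounded intervals. Hence, if balance ever fails, it does so at a first time $t^*$. Otherwise let $t^*=\infty$. Steps 1–3 show that $t^*=\infty$.

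**Step 1: Growth of the populations.** By (11), $N\le C\bar t$ and $\tilde n_l\le(1+\mu^3)\mu\bar t$. So (10) gives

$$q(t)\le C\bar t .\tag{12}$$

Before $t^*$, the normalized edge prices $\pi^\phi_e=\sum_{l\in\phi^{-1}(e)}p_l/P$ of every multicast type lie in $\Pi_\eta$. A session of type $\phi$ in phase $i$ has rates $X^i(\pi^\phi)/q$. On the clock $\sigma(t)=\int_0^tdu/q(u)$, each multicast session therefore performs an $\eta$-run. If $t^*$ is finite, we complete these runs by setting all price paths equal to $\pi^*$ from $\sigma(t^*)$ onwards.

By Lemma 4(a), a multicast session completed by time $t\le t^*$ has used at least $\ell\gamma'$ units of core capacity. At most $t/\gamma'$ of them can thus have been completed, and

$$N(t)\ge(\nu-1/\gamma')t-\mu^3\nu\bar t .$$

If $t\ge\sqrt\mu\,T_0$, then $t\ge\sqrt\mu\,\bar t/2$. For small $\mu$, we conclude that

$$N(t)\ge c\sqrt\mu\,\bar t\qquad\text{for }\sqrt\mu\,T_0\le t\le t^* .\tag{13}$$

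In a balanced state $p_l\ge P/(2\ell)$, so (9) gives $h_l\le2\tilde n_l/q$. By (10) and (13), $h_l\le C\sqrt\mu$ on $[\sqrt\mu\,T_0,t^*)$. Since $h_l\le1$ always, $\int_0^th_l\le C\sqrt\mu\,\bar t$ for all $t\le t^*$.

Each unicast departure requires at least $\delta\ell^{1/\alpha}/(2\mu)$ units of service after time zero. Departures therefore reduce $\tilde n_l$ by at most $C\mu^{3/2}\bar t$. Together with (11), this gives

$$(1-C\sqrt\mu)\,\mu\bar t\ \le\ \tilde n_l(t)\ \le\ (1+\mu^3)\,\mu\bar t\qquad\text{for }t\le t^* .\tag{14}$$

**Step 2: Approximate symmetry of the multicast population.** Suppose that $t^*<\infty$, and set $t=t^*$ from now on. Fix two core links $l$ and $k$. For $\phi\in\Phi$, let $\phi'$ be the type obtained by exchanging $l$ and $k$. Let $N_{\phi,i}$ be the number of sessions of type $\phi$ in phase $i$ at time $t$. We show that

$$\sum_{\phi,i}|N_{\phi,i}-N_{\phi',i}|\le C\mu^3\bar t .\tag{15}$$

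Before $t$, the vectors $\pi^\phi$ and $\pi^{\phi'}$ differ in each coordinate by at most $|p_l-p_k|/P\le1/\ell$. By (8), Lemma 4(b) applies to sessions of these two types with $\omega=\mu^3$.

Let $D_{\phi,j}$ count the sessions of type $\phi$ whose terminal $j$ has finished by time $t$. Suppose that $D_{\phi',j}>0$, and let $u$ be the latest arrival time among the sessions that it counts. Then $D_{\phi',j}\le A_{\phi'}(u)$.

By (12), for a suitable $C$, every arrival before time $u-C\mu^3\bar t$ precedes $u$ by more than $C_0\mu^3$ on the clock. By Lemma 4(b), every such arrival of type $\phi$ is counted in $D_{\phi,j}$. Using (11), we obtain

$$D_{\phi',j}-D_{\phi,j}\le C\mu^3\bar t/|\Phi| .$$

The same bound holds with $\phi$ and $\phi'$ interchanged. By (11), it also holds for $D_{\phi,0}=A_\phi(t)$. Since $N_{\phi,i}=D_{\phi,i-1}-D_{\phi,i}$, (15) follows.

**Step 3: Balance at time $t^*$.** By (14), all $n_l$ are positive at time $t=t^*$. So all core links are saturated, and (9) holds. Let $l$ and $k$ be core links of largest and smallest price. Since the state is not balanced, $p_l>(1+\eta)p_k$.

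Let $d_{\phi,i}$ be the rate on $l$ minus the rate on $k$ of a session of type $\phi$ in phase $i$, at the current prices. We claim that

$$d_{\phi,i}+d_{\phi',i}\le0,\qquad |d_{\phi,i}|\le\frac{C}{\mu\bar t}.$$

If $\phi(l)=\phi(k)$, both terms in the first inequality vanish. Otherwise, the edge prices of $\phi$ exceed those of $\phi'$ by $p_l-p_k$ on edge $\phi(l)$, fall short of them by the same amount on edge $\phi(k)$, and agree elsewhere. The first inequality is then (7), divided by $p_l-p_k$.

For the second inequality, (9) shows that each core link $l'$ has price at least $n_{l'}^\alpha$. By (14), every edge of every type therefore has price at least $c(\mu\bar t)^\alpha$. Lemma 1(c) then bounds every multicast rate by $C/(\mu\bar t)$.

Since $l$ and $k$ are saturated, and $\phi\mapsto\phi'$ is an involution, the claim and (15) give

$$h_k-h_l=\sum_{\phi,i}N_{\phi,i}\,d_{\phi,i}\le\frac12\sum_{\phi,i}(N_{\phi,i}-N_{\phi',i})\,d_{\phi,i}\le C\mu^2 .$$

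Also $p_k\le P/\ell$, so (9), (12) and (14) give $h_k\ge\tilde n_k/q\ge c\mu$. Hence $h_k/h_l\le1+C\mu$. Using (9) and (14) once more,

$$\frac{p_l}{p_k}=\Big(\frac{n_l}{n_k}\cdot\frac{h_k}{h_l}\Big)^\alpha\le(1+C\sqrt\mu)^\alpha\le1+\eta$$

for small $\mu$. This is a contradiction, so $t^*=\infty$.

Consequently (13) holds for all large $t$ on an event of positive probability, and the system is unstable. □

## Appendix III: Proof of Theorem 3

In every system under consideration, $\Gamma_m\le1+\Lambda$. The lower bounds therefore follow from Theorem 1. By Theorem 2, the upper bounds follow once we exhibit ordered priced trees of sufficiently large cost.

We will use unnormalized prices where convenient. Scaling all prices changes neither the finishing order nor the edge volumes. Each of our trees has a single edge at the root, which we call the *trunk*.

Let $v_i=\tau_iX^i_i$ be the volume that terminal $i$ receives in phase $i$. Then (2) reads

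$$v_j=1-\sum_{i<j}v_i\,X^i_j/X^i_i ,\tag{16}$$

and the tree is ordered if all $v_j$ are positive. In that case the trunk carries at least $\sum_iv_i$ units, and every other edge carries at least one unit.

Put $u=(\ln W)/\alpha$. There are three cases.

*Case 1: $u<\ln35$.* Take a path of two edges, with prices $1/3$ and $2/3$. Terminal 1 has weight $W-1$ and lies at the end of the first edge. Terminal 2 has weight one and lies at the end of the second. In phase 1 the rates are $(3(W-1))^{1/\alpha}$ and $(3/2)^{1/\alpha}$. Since $W\ge2$,

$$v_2=1-(2(W-1))^{-1/\alpha}\ge1-e^{-u}\ge\frac u{1+u}\ge\frac u5 .$$

Hence $\gamma=1+v_2/3\ge1+\Lambda/15$.

*Case 2: $\ln35\le u<\infty$.* Let

$$J=1+\min\{R-1,\lfloor u/\ln35\rfloor\},\qquad B=\lceil11\cdot3^\alpha\rceil,\qquad w_j=B^{J-j}.$$

The smallest weight is one. Since $B+1\le35^\alpha$, the total weight is at most $(B+1)^{J-1}\le W$.

We arrange the terminals so that each edge holds back many of them in turn, which keeps the total price small. For $0\le d\le\lceil\log_2J\rceil$, create an edge of price $4^{-d}$ for each residue class modulo $2^d$ that meets $\{1,\dots,J\}$. Nest these edges by inclusion of the classes. The path of terminal $j$ consists of the edges of the classes that contain $j$. Every path has price less than $4/3$, and the total price is less than 2. In particular, the trunk has more than half of the total price.

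Consider phase $i$. By Lemma 1(a),

$$X^i_i\ge(3w_i/4)^{1/\alpha}.$$

Let $j=i+h\le J$ with $h\ge1$, and choose $d$ with $h<2^d\le2h$. The level-$d$ edge on the path of $j$ has price at least $1/(4h^2)$. Since $j-2^d<i$, all active terminals below this edge have index at least $j$, and their total weight is at most $2w_j$. By Lemma 1(c), $X^i_j\le(8h^2w_j)^{1/\alpha}$. Therefore

$$\frac{X^i_j}{X^i_i}\le\Big(\frac{32h^2}{3B^h}\Big)^{1/\alpha}\le\Big(\frac{11}B\Big)^{h/\alpha}\le3^{-h}.$$

Induction in (16) now gives $v_1=1$ and $1/2\le v_j\le1$ for all $j$. The tree is ordered, and its trunk carries at least $1+(J-1)/2$ units. Since $J-1\ge\Lambda/(2\ln35)$,

$$\gamma\ge1+\frac{J-1}4\ge1+\frac\Lambda{30}.$$

*Case 3: $W=\infty$.* Take a trunk of price one, followed by $R$ leaf edges of rational price $\epsilon>0$. Place terminal $j$ at the $j$th leaf, with weight $B^{R-j}$, where $B>1$. By Lemma 1(a),(c),

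$$\frac{X^i_j}{X^i_i}\le\Big(\frac{1+\epsilon}{\epsilon B}\Big)^{1/\alpha}\qquad\text{for }j>i .$$

As $B\to\infty$, (16) shows that every $v_j$ tends to one. The tree is thus ordered for large $B$, and $\liminf_{B\to\infty}\gamma\ge R/(1+R\epsilon)$. Letting $\epsilon\to0$ gives $\rho^*(\alpha,R,\infty)\le1/R$. This matches the lower bound, and it implies (3) in this case.

Finally, suppose that all weights are required to equal one. Apply Case 1 or Case 2 with $W=R$. The weights used there are integers whose sum is at most $R$. In the system given by Theorem 2, replace each receiver of weight $w_j$ by $w_j$ receivers of weight one at the same node. Since the solution of $\mathbf P$ is unique, these receivers always have equal rates and finish together. The dynamics are therefore unchanged, and no group has more than $R$ receivers. □
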